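\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\textbf{A Shooting Proof of Existence for a Stochastic Model
of Debt and Bankruptcy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the debt management model of Bressan, Marigonda, Nguyen and Palladino,
the borrower's value function and the bond price solve a boundary value
problem for two second order ODEs, degenerate at zero debt. Their existence
theorem provides a monotone solution whenever the volatility and the salvage
rate are positive. A short proof of this theorem is given here, under the same
hypotheses. The ODEs are integrated backward from the bankruptcy threshold, and
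the two terminal slopes are selected by the Poincar\'e--Miranda theorem on a
square. No parabolic theory, regularization, or compactness in a function
space is needed.
\end{abstract}

\section{Introduction}

A borrower with random income finances a debt by selling bonds to risk-neutral
lenders, and goes bankrupt when the debt-to-income ratio $x$ hits a threshold
$x^*$. The best repayment policy depends on the price of the bonds, which in
turn depends on the policy. Starting from a model of Nu\~no and Thomas
\cite{NT}, Bressan, Marigonda, Nguyen and Palladino \cite{BMNP} described the
resulting equilibrium by a pair of second order ODEs on $[0,x^*]$, for the
value function $V$ and the bond price $p$. Their main existence result
\cite[Theorem~3.1]{BMNP} yields a solution with $V$ increasing and $p$
decreasing, provided that the volatility $\sigma$ and the salvage rate
$\theta(x^*)$ are positive.

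The proof in \cite{BMNP} deals separately with the coupling of the equations
and with their degeneracy at $x=0$. A viscosity $\varepsilon>0$ and an
artificial time variable are added. By parabolic comparison, applied to the
unknowns and to their derivatives, a set of monotone pairs is shown to be
invariant. A theorem of Amann \cite{A}, which rests on Schauder's theorem,
gives a steady state. Gradient estimates and a barrier at the origin then
allow one to let $\varepsilon\to0$. The later papers \cite{CGN,MN}, which add
currency devaluation to the model, use the same parabolic approximation. We
are not aware of a different proof in the literature.

The contents of this note are the following.
\begin{itemize}
\item For $\sigma>0$ and $\theta(x^*)>0$, we prove the existence theorem
directly on the ODEs. Along any backward trajectory with nonnegative terminal
slopes, each of the functions $V$ and $1-p$ is either nonnegative or
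nondecreasing. An intermediate value argument in the plane gives a trajectory
along which both functions have both properties. The boundary conditions at
$x=0$ then hold automatically, because of the degeneracy.
\item The parabolic construction is used again in \cite{BMNP} to find the
behavior of $V$ as $x^*\to+\infty$. Under the same hypotheses, we recover
this behavior from the ODEs alone, for every monotone solution.
\end{itemize}

Section~2 recalls the equations. The existence proof is in Section~3.
Section~4, which is not needed for that proof, deals with large thresholds.

The tools we use are classical. In the variable $t=\ln(x^*/x)$ one is looking
for nonnegative, nonincreasing solutions on a half line. This type of problem,
and the sign argument in Lemma~\ref{l:lin}, go back to Kneser \cite{K};
nonlinear equations and systems are treated in \cite{HW1,HW2,R}. The selection
of a trajectory by a topological argument on its initial data is in the spirit
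of Wa\.zewski \cite{W}. For shooting with several parameters in other problems,
see \cite{Li,MS}. Our contribution is the observation that the debt management
system has the structure which these methods require.

\section{The stochastic model}

Fix constants $r>\mu\geq0$, $\lambda\geq0$, $B>0$ and $x^*>0$. They represent
the discount rate, the growth rate of the income, the repayment rate of the
principal, the cost of bankruptcy, and the bankruptcy threshold. We write
$\theta=\theta(x^*)\in[0,1]$ for the fraction of their capital that lenders
recover at bankruptcy. If a portion $u$ of the income goes to the creditors and
bonds sell at price $p$, the dynamics derived in \cite{BMNP} is
\[
dx~=~\Big(a(p)\,x-\frac up\Big)\,dt-\sigma x\,dW,\qquad\qquad
a(p)~\doteq~\frac{\lambda+r}{p}-\lambda+\sigma^2-\mu .
\]
The borrower minimizes the expected discounted sum of a running cost $L(u)$ and
of the bankruptcy cost. The hypothesis on $L$ is
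\begin{itemize}
\item[{\bf (A)}] {\it $L\in\mathcal C^2([0,1[)$, with $L(0)=0$, $L'>0$, $L''>0$,
and $L(u)\to+\infty$ as $u\to1-$.}
\end{itemize}
In terms of the Hamiltonian
\begin{equation}\label{H}
H(x,\xi,p)~\doteq~\ell(\xi/p)+a(p)\,x\,\xi,\qquad\qquad
\ell(z)~\doteq~\min_{\omega\in[0,1[}\,\{L(\omega)-z\omega\},
\end{equation}
the equations for the value function and the bond price are
\begin{equation}\label{ode}
\left\{\begin{aligned}
rV~&=~H(x,V',p)+\frac{(\sigma x)^2}{2}\,V'',\\[1mm]
(r+\lambda)(p-1)~&=~H_\xi(x,V',p)\,p'+\frac{(\sigma x)^2}{2}\,p'',
\end{aligned}\right.
\end{equation}
\begin{equation}\label{bc}
V(0)=0,\qquad V(x^*)=B,\qquad\qquad p(0)=1,\qquad p(x^*)=\theta.
\end{equation}

The existence proof uses only the following facts about $H$.

\begin{lemma}\label{l:H}
Assume {\bf (A)} and $\theta>0$. On $[0,x^*]\times\mathbb R\times[\theta,1]$
the functions $H$, $H_\xi$ are locally Lipschitz and, for some constant $K>0$,
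\begin{equation}\label{Hb}
H(x,0,p)=0,\qquad\qquad |H_\xi|\leq K,\qquad\qquad H_\xi\leq Kx .
\end{equation}
\end{lemma}

\begin{proof}
By {\bf (A)}, $L'$ is a $\mathcal C^1$ diffeomorphism of $[0,1[$ onto
$[L'(0),+\infty[\,$. Hence the minimizer in (\ref{H}),
$u(z)=(L')^{-1}(\max\{z,L'(0)\})\in[0,1[\,$, is locally Lipschitz in $z$.
Moreover $\ell(0)=0$ and $\ell'=-u$. All claims follow from (\ref{H}) and the
resulting formula
\begin{equation}\label{Hxi}
H_\xi(x,\xi,p)~=~a(p)\,x-\frac{u(\xi/p)}{p}\,.
\end{equation}
\end{proof}

\section{Construction of solutions}

By a $\mathcal C^2$ solution of (\ref{ode})-(\ref{bc}) we mean a pair of
functions in $\mathcal C([0,x^*])\cap\mathcal C^2(]0,x^*])$ which satisfies
(\ref{bc}) and solves (\ref{ode}) for $x>0$. This includes the regularity
obtained in \cite{BMNP}, namely two continuous derivatives on the open interval
$]0,x^*[\,$. In general they do not extend to $x=0$, see Remark~\ref{r:reg}.

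\begin{theorem}[{\cite[Theorem 3.1]{BMNP}}]\label{t:main}
Let {\bf (A)} hold, and let $\sigma>0$, $\theta>0$. Then
(\ref{ode})-(\ref{bc}) has a $\mathcal C^2$ solution in which
$V:[0,x^*]\to[0,B]$ is increasing and $p:[0,x^*]\to[\theta,1]$ is decreasing.
More precisely, on $]0,x^*]$ one has $V'>0$, and also $p'<0$ if $\theta<1$.
If $\theta=1$, then $p\equiv1$.
\end{theorem}

Besides the basic theory of the Cauchy problem for ODEs, we need the planar
version of the intermediate value theorem \cite{M,V}.

\medskip
\noindent{\bf Poincar\'e--Miranda theorem.} {\it Let
$f_1,f_2:[0,M]^2\to\mathbb R$ be continuous. Suppose that, for $i=1,2$, one has
$f_i(s)\leq0$ when $s_i=0$ and $f_i(s)\geq0$ when $s_i=M$. Then $f_1$ and $f_2$
have a common zero.}
\medskip

Both $V$ and $1-p$ will be viewed as solutions of a scalar linear equation
\begin{equation}\label{lin}
c\,w~=~b(x)\,w'+\frac{(\sigma x)^2}{2}\,w'',\qquad\qquad x\in\,]0,x^*],
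\end{equation}
where $\sigma>0$, $c$ is a constant, $b$ is continuous, and
\begin{equation}\label{coef}
0<c\leq r+\lambda,\qquad\qquad |b(x)|\leq K,\qquad\qquad b(x)\leq Kx .
\end{equation}
Inequalities such as $w\geq0$ are understood on the whole interval $]0,x^*]$.

\begin{lemma}\label{l:lin}
There is a constant $N>0$, independent of $b$ and $c$, such that every solution
of (\ref{lin})-(\ref{coef}) with $w(x^*)\geq0$, $w'(x^*)\geq0$ has the
following properties.
\begin{itemize}
\item[(i)] At least one of the inequalities $w\geq0$, $w'\geq0$ holds.
\item[(ii)] If $w'(x^*)=0$, then $w\geq0$. If $w'(x^*)>Nw(x^*)$, then $w'\geq0$.
\item[(iii)] If $w\geq0$ and $w'\geq0$, then $w(0+)=0$. In this case $w'>0$,
unless $w\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
We can assume $w\not\equiv0$. By uniqueness for linear ODEs, $w$ and $w'$ then
have no common zero.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
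\item Let $\rho>0$ solve $\rho'=2b\rho/(\sigma x)^2$. By (\ref{lin}),
\begin{equation}\label{mon}
(\rho\,ww')'~=~\rho\,\Big((w')^2+\frac{2c\,w^2}{(\sigma x)^2}\Big)~>~0 .
\end{equation}
Thus the product $ww'$ has at most one zero, and only one factor can vanish
there. So one of the functions $w,w'$ never vanishes. Being nonnegative at
$x^*$, it is positive. This proves (i).

\item If $w'(x^*)=0$, the positive function must be $w$. Suppose now that
$s\doteq w'(x^*)\geq w(x^*)$. On $[x^*/2,x^*]$ the equation is nondegenerate,
and Gronwall's lemma gives $|w''|\leq Cs$, with $C>0$ depending only on
$K,\sigma,x^*,r+\lambda$. Set $h=\min\{1,\,x^*/2,\,1/C\}$ and $N=2/h\geq2$.
If $s>Nw(x^*)$, then by Taylor's formula
\[
w(x^*-h)~\leq~w(x^*)-hs+\frac{Csh^2}{2}~\leq~w(x^*)-\frac{hs}{2}~<~0 .
\]
Hence the positive function must be $w'$. This proves (ii).

\item Let $w,w'\geq0$. Dividing (\ref{lin}) by $x$ and using $b\leq Kx$, we get
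\[
\frac{c\,w}{x}~\leq~Kw'+\frac{\sigma^2}{2}\,xw''
~\leq~\Big(Kw+\frac{\sigma^2}{2}\,xw'\Big)'.
\]
Since $w$ is nonnegative and nondecreasing, an integration over $[y,x^*]$ gives
\[
0~\leq~c\,w(y)\,\ln\frac{x^*}{y}~\leq~Kw(x^*)+\frac{\sigma^2}{2}\,x^*w'(x^*).
\]
Therefore $w(y)\to0$ as $y\to0+$. Finally, $\rho ww'$ is nonnegative and
strictly increasing on $]0,x^*]$, hence positive. This proves (iii).\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item[]
\item We use the unknowns $w_1=V$, $w_2=1-p$, and the truncated price
$P\doteq\min\{1,\max\{\theta,1-w_2\}\}$. Fix $M>N\max\{B,1\}$. For
$s=(s_1,s_2)$ in the square $Q\doteq[0,M]^2$, consider the backward Cauchy
problem
\begin{equation}\label{cp}
\left\{\begin{aligned}
r\,w_1&=H(x,w_1',P)+\frac{(\sigma x)^2}{2}\,w_1'',
&\quad (w_1,w_1')(x^*)&=(B,\,s_1),\\[1mm]
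(r+\lambda)\,w_2&=H_\xi(x,w_1',P)\,w_2'+\frac{(\sigma x)^2}{2}\,w_2'',
&\quad (w_2,w_2')(x^*)&=(1-\theta,\,s_2).
\end{aligned}\right.
\end{equation}
By Lemma~\ref{l:H}, on every interval $[\delta,x^*]$ with $\delta>0$ this
system expresses $w_1'',w_2''$ as locally Lipschitz functions of
$(x,w_1,w_2,w_1',w_2')$, with at most linear growth. Hence it has a unique
solution on all of $]0,x^*]$, and for each $x$ the values $w_i(x;s)$,
$w_i'(x;s)$ are continuous in $s$.

Since $H(x,0,P)=0$, each $w_i$ solves an equation of the form (\ref{lin}),
with $c=r$ or $c=r+\lambda$, and with respective coefficients
\[
b_1(x)=\int_0^1H_\xi\big(x,\tau w_1'(x),P(x)\big)\,d\tau,\qquad\quad
b_2(x)=H_\xi\big(x,w_1'(x),P(x)\big).
\]
By (\ref{Hb}), these satisfy (\ref{coef}) for every $s\in Q$.

\item For $i=1,2$, define
\[
\Omega_i\doteq\{s\in Q\,;~w_i(\cdot\,;s)\geq0\},\qquad\quad
\Omega_i'\doteq\{s\in Q\,;~w_i'(\cdot\,;s)\geq0\}.
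\]
These sets are closed, being intersections over $x\in\,]0,x^*]$ of closed sets.
By Lemma~\ref{l:lin}(ii), $\Omega_i$ contains the side $s_i=0$ and $\Omega_i'$
contains the side $s_i=M$. The Poincar\'e--Miranda theorem thus applies to
\[
f_i(s)~\doteq~\mathrm{dist}(s,\Omega_i)-\mathrm{dist}(s,\Omega_i'),
\]
and gives a point $\bar s$ where $f_1=f_2=0$. By Lemma~\ref{l:lin}(i),
$\Omega_i\cup\Omega_i'=Q$. So one of the two distances in $f_i(\bar s)$ is
zero, and therefore both are. Hence $\bar s\in\Omega_i\cap\Omega_i'$ for
$i=1,2$.

\item Take $s=\bar s$. By Lemma~\ref{l:lin}(iii), the nondecreasing functions
$w_1,w_2$ extend continuously to $[0,x^*]$, with $w_1(0)=w_2(0)=0$. Their
ranges are $[0,B]$ and $[0,1-\theta]$. In particular $P=1-w_2$, so that
$(V,p)=(w_1,1-w_2)$ solves (\ref{ode})-(\ref{bc}). The strict inequalities
follow from the last assertion of Lemma~\ref{l:lin}.\qedhere
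\end{enumerate}
\end{proof}

\begin{remark}
The proof in \cite{BMNP} also shows that $V$ is Lipschitz on $[0,x^*]$. The
argument used there near $x=0$ applies to our solution. For
$x\leq\delta\doteq\min\{x^*,\,1/(4a(\theta))\}$ and $\xi\geq0$, the choice
$\omega=1/2$ in (\ref{H}) gives $H\leq L(1/2)-\xi/4$. On $]0,\delta]$ we thus
have $V''>0$ wherever $V'>4L(1/2)$, and so
$V'\leq\max\{4L(1/2),\,V'(\delta)\}$.
\end{remark}

\begin{remark}\label{r:reg}
If $\sigma^2>\mu$, no monotone solution $(V,p)$ is of class $\mathcal C^2$ on
the closed interval. Suppose the contrary. At $x=0$ the first equation gives
$\ell(V'(0))=0$. Hence $V'(0)\leq L'(0)$, $\ell'(V'(0))=0$, and
$\ell(V'/p)=o(x)$. Dividing the equation by $x$ and letting $x\to0$, we find
$rV'(0)=(r+\sigma^2-\mu)V'(0)$, so $V'(0)=0$. Near the origin we then have
$H=a(p)xV'\geq rxV'$, which implies
$\big(x^{2r/\sigma^2}(xV'-V)\big)'\leq0$. Thus $xV'\leq V$, and $V/x$ is
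nonincreasing with limit $0$ at the origin. It follows that $V$ vanishes near
$0$. As $V$ solves an equation of the form (\ref{lin}), it vanishes
identically, contradicting $V(x^*)=B$.
\end{remark}

\section{Dependence on $x^*$}

In \cite[Section~6]{BMNP}, sub- and supersolutions are built into the invariant
set of the parabolic flow, in order to estimate $V$ for large $x^*$. Similar
bounds can be read off from (\ref{ode}). The comparison functions in steps 1
and 2 below are of the same form as the ones used there.

\begin{proposition}\label{p:dep}
Let {\bf (A)} hold, let $\sigma>0$, $\theta>0$, and set
\[
R_0\doteq\theta x^*,\qquad R\doteq\max\Big\{R_0,\,\frac1{r-\mu}\Big\},\qquad
\gamma\doteq\frac{r}{2(r+\lambda+\sigma^2)}\,.
\]
Every $\mathcal C^2$ solution of (\ref{ode})-(\ref{bc}) with $p'\leq0\leq V'$
satisfies
\begin{equation}\label{bounds}
B\Big(1-\frac Rx\Big)~\leq~V(x)~\leq~B\Big(\frac{x}{R_0}\Big)^{\gamma}
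\qquad\hbox{for all } x\in\,]0,x^*].
\end{equation}
\end{proposition}

\begin{proof}
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item[]
\item At an interior maximum of $xp$ one has $p'=-p/x$ and $p''\leq2p/x^2$.
By (\ref{ode}) and (\ref{Hxi}),
$(r+\lambda)(p-1)\leq-a(p)p+1/x+\sigma^2p$, that is, $(r-\mu)xp\leq1$.
The boundary values of $xp$ are $0$ and $R_0$. Hence $xp\leq R$ everywhere.

\item Let $D=B-V\in[0,B]$. If the maximum of $xD$ exceeds $BR$, it is attained
at an interior point $x>R$, where $V'=D/x$ and $V''\geq-2D/x^2$. There
$(\lambda+r)x>1$ and $H\geq(a(p)x-1/p)V'$. By (\ref{ode}) and step~1,
\[
rB~\geq~\Big(r-\lambda-\mu+\frac{(\lambda+r)x-1}{xp}\Big)D
~\geq~\Big(r-\mu-\frac1R+\lambda\,\frac{x-R}{R}+\frac{rx}{R}\Big)D
~\geq~\frac{rxD}{R}\,.
\]
This contradiction proves the lower bound.

\item The function $g=1/p-x/R_0$ has $g(0)=1$ and $g(x^*)=0$. If its maximum
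exceeds $1$, then at the maximum point $p'=-p^2/R_0$, $p''\geq0$ and $xp<R_0$.
The second equation in (\ref{ode}) gives
\[
(r+\lambda)(1-p)~\leq~\Big(\frac{\lambda+r}{p}+\sigma^2\Big)\frac{xp^2}{R_0}\,.
\]
Dividing by $p$, we get $(r+\lambda)(g-1)\leq\sigma^2$. Thus
$g\leq1+\sigma^2/(r+\lambda)$ everywhere, which implies
$a(p(x))\leq r/\gamma$ for $x\leq R_0$.

\item Let $\varphi=B(x/R_0)^\gamma$. Then $V\leq\varphi$ at $x=0$ and on
$[R_0,x^*]$. At a positive maximum of $V-\varphi$ in $]0,R_0[$ we would have
$V'=\varphi'$ and $V''\leq\varphi''<0$. Hence
$rV\leq a(p)x\varphi'\leq r\varphi$, which is absurd. This proves the upper
bound.\qedhere
\end{enumerate}
\end{proof}

Now let $x^*\to+\infty$, with $\theta(x^*)>0$. If $\theta(x^*)x^*\to+\infty$,
then (\ref{bounds}) shows that $V(x)\to0$ for each $x$. If $\theta(x^*)x^*$
stays bounded, then $V(x)$ stays bounded away from zero for each sufficiently
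large $x$. These are the two regimes found in \cite[Section~6]{BMNP}. Our
exponent $\gamma$ is half of the one obtained there, while the bounds
(\ref{bounds}) apply to all monotone solutions.

\section{Concluding remarks}

Each difficulty of the problem is handled by one short step. Monotonicity comes
from the identity (\ref{mon}), so the equations are never differentiated. The
coupling is resolved in a square, because Lemma~\ref{l:lin} holds for each
component whatever the other one does. The conditions at $x=0$ come from the
divergence of $\int_0 dx/x$, so there are no approximate solutions to estimate.

The proof of Theorem~\ref{t:main} applies to any Hamiltonian with the properties
in Lemma~\ref{l:H}. It says nothing about uniqueness. The deterministic case
$\sigma=0$ is the subject of a separate theorem in \cite{BMNP}, with a
different notion of solution, and has not been considered here.

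\end{document}
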